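# How Superhuman Is a Behavior That Dominates Every Demonstration?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subdominance minimization trains an imitator to Pareto dominate its demonstrations. We ask what complete success certifies. On a single task with $K$ cost features, if a behavior dominates $N$ IID demonstrations, what fraction of the population must it dominate? Counting support vectors gives $1-K/(N+1)$, which is vacuous once features outnumber demonstrations. We find the exact worst-case answer as $N\to\infty$ with $K/N\to x$. It is an explicit positive function $\psi(x)$, with $\psi(1)\approx0.218$ and $\log\psi(x)\sim-\pi^2x/6$ for large $x$, and it holds with high probability. For large $K$, the worst-case expected fraction is $\exp(-\Theta(K/N))$ when $N\ge(1+\epsilon)\log_2K$, and is doubly exponentially small when $N\le(1-\epsilon)\log_2K$. We construct tasks on which weakly regularized absolute subdominance minimization meets this worst case up to one feature. No other learner improves the worst case by more than the effect of halving $K$, even when some behavior dominates the entire population.

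## 1. Introduction

Human demonstrations differ in quality and in the trade-offs they make, so reproducing their average is often a poor goal. Ziebart et al. (2022) propose to outperform each demonstration in every cost feature. They measure success by the **superhuman percentile**, the fraction of the population's demonstrations that the learned behavior Pareto dominates. Dominance is only meaningful when the features include everything that demonstrators care about, which encourages long feature lists. Demonstrations remain expensive.

Existing analyses do not say what to expect when features outnumber demonstrations. Each feature can contribute a different support vector, so the support-vector bound of Ziebart et al. may be zero. Their second bound approaches $(N-1)/N$ as the training loss vanishes, however many features there are.

We determine the **certified percentile**: the percentile that follows, on a fixed task, from dominating $N$ IID demonstrations. With as many features as demonstrations, it is about 21.8% for large $N$, and this cannot be improved. We obtain the exact limit for every ratio $K/N$. In expectation, an exponent of order $K/N$ persists until $K$ is nearly $2^N$. Beyond that point the guarantee collapses.

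We then show that these are **limits on learning**. On suitable tasks, subdominance minimization reaches zero training loss and achieves only the certified percentile for $K-1$ features. On others, any learner can be held to the certified percentile for $\lfloor K/2\rfloor$ features. Both constructions contain a cost-optimal behavior that strictly dominates the whole population.

## 2. Problem Formulation & Related Work

### 2.1. Superhuman Imitation Task

A task is a known deterministic decision process whose trajectories $\xi$ have cost features $\mathbf f(\xi)\in\mathbb R^K_{\ge0}$. Demonstrations are IID trajectories of this task. Their feature vectors $S=(Y_1,\dots,Y_N)$ have an unknown distribution $P$. We write $\preceq$ for coordinatewise order and use natural logarithms unless a base is shown. The superhuman percentile of $\xi$ is $P(\mathbf f(\xi)\preceq Y)$, where $Y$ is a fresh demonstration.

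Minimally subdominant inverse optimal control (MinSub IOC; Ziebart et al., 2022) with absolute subdominance solves

$$\min_{\mathbf w\succeq\mathbf 0,\ \alpha\succeq\mathbf 0}\ \frac1N\sum_{i=1}^N\operatorname*{agg}_{k}\Big[\alpha_k\big(f_k(\xi^*(\mathbf w))-Y_{ik}\big)+1\Big]_++\frac\lambda2\|\alpha\|^2.\tag{1}$$

Here $\xi^*(\mathbf w)$ minimizes $\mathbf w\cdot\mathbf f(\xi)$, and agg is either a maximum or a sum.

### 2.2. Generalization Bounds for Outperformance

Ziebart et al. (2022) bound the expected percentile by the fraction of non-support vectors (their Theorem 6). They also give a Chebyshev bound based on the sample mean and deviation of the subdominances (their Theorem 7). Memarrast et al. (2023) and Shah et al. (2025) extend the support-vector bound to fair classification and policy optimization.

Kitaoka (2026) allows the task to vary. For $N\ge K$ and at most $\kappa$ candidate solutions per task, that work bounds the failure rate by $O\big(\frac KN\log\frac{N\kappa}K\big)$. It also exhibits consistent weights with failure rate $\Omega(K/N)$. Fatemi et al. (2026) obtain the rate $\Theta(K/N)$ for exactly optimal demonstrations. These rates give no positive guarantee when $K>N$.

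### 2.3. Suitable Families of Orders

Each feature orders the demonstrations. Dushnik (1950) asked how many orders of an $n$-element set are needed for *every* element to precede *every* $N$ others in some order. Spencer (1971) showed that $\Theta(\log\log n)$ orders are needed for fixed $N\ge2$, with a construction also credited to Hajnal. Kierstead (1996) gave lower bounds of order $2^N\log\log n$ for small $N$, and of order $N^2\log n/\log N$ in a range of larger $N$.

Our question is the density version of this problem. Johnson & Wickes (2023) study a density version of the related shattering problem. Averaging Kierstead's second bound over subsets gives an exponent of order $(K/N)\log N$ in our setting. We remove the logarithm (Theorem 5) and, for $N\ll K\ll N^2$, find the constant (Corollary 4). Our doubly exponential bounds (Theorem 6) adapt the classical arguments.

## 3. The Certified Percentile

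We define the certified percentile (§3.1), compute it when $K$ is proportional to $N$ (§3.2), and then consider much larger $K$ (§3.3). Proofs are in Appendix A.

### 3.1. Definition & Elementary Bounds

Let $\min S$ be the coordinatewise minimum of the sample. A behavior dominates every training demonstration exactly when $\mathbf f(\xi)\preceq\min S$. Its percentile is then at least

$$\gamma(S)\triangleq P(\min S\preceq Y),$$

with equality if $\mathbf f(\xi)=\min S$. We set $\gamma(\emptyset)=0$.

**Definition 1.** *The certified percentile is $\Gamma(K,N)\triangleq\inf_P\mathbb E_{S\sim P^N}[\gamma(S)]$, where $P$ ranges over distributions on $\mathbb R^K_{\ge0}$.*

**Proposition 2.** *$\Gamma(K+K',N)\le\Gamma(K,N)\,\Gamma(K',N)$, and*

$$1-\frac K{N+1}\le\Gamma(K,N)\le\Big(\frac N{N+1}\Big)^K.\tag{2}$$

The left side is the classical guarantee of the closure algorithm (Helmbold et al., 1990). The right side is attained by independent continuous features.

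### 3.2. The Exact Curve

The function $z(s)=-\log(1-e^{-s})$ is a decreasing bijection of $(0,\infty)$ and is its own inverse. Let

$$D(a)=\int_a^\infty z(s)\,ds=\sum_{n\ge1}\frac{e^{-na}}{n^2}.$$

The map $a\mapsto a+D(a)/z(a)$ has positive derivative $-z'D/z^2$ and runs from $0$ to $\infty$. So each $x>0$ determines a unique $a$ with

$$a+\frac{D(a)}{z(a)}=\frac1x.\tag{3}$$

We define the continuous positive function

$$\psi(x)\triangleq x\int_0^a(1-e^{-s})\,ds+(1-xa)(1-e^{-a}).\tag{4}$$

**Theorem 3.** *Let $x>0$.*

*(a) For every $\epsilon>0$ there is $c=c(x,\epsilon)>0$ such that, for all $K\le xN$ and all $P$,*

$$\Pr\big(\gamma(S)\le\psi(x)-\epsilon\big)\le2e^{-cN}.$$

*(b) If $N\to\infty$ and $K/N\to x$, then $\Gamma(K,N)\to\psi(x)$, and there are distributions for which $\gamma(S)\to\psi(x)$ in probability.*

Neither side of (2) gives the right limit:

| $x=K/N$ | Left side of (2) | $\psi(x)$ | Right side of (2) |
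|---|---|---|---|
| 1/2 | 0.500 | 0.516 | 0.607 |
| 1 | 0 | 0.218 | 0.368 |
| 2 | negative | 0.039 | 0.135 |

The worst population consists of specialists. Some demonstrations are outstanding in one feature. The others are good in several, balanced so that all are equally hard to dominate.

Theorem 3 also shows how many support vectors there can be. When the margins are as wide as zero training loss permits, the support vectors are the demonstrations that minimize some feature. Without ties, exchangeability shows that their expected fraction among $N+1$ demonstrations is $1-\mathbb E[\gamma(S)]$. Its largest possible limit is therefore $1-\psi(x)$.

**Corollary 4.** *As $x\to\infty$, $\log\psi(x)\sim-\pi^2x/6$. If $K/N\to\infty$ and $K/N^2\to0$, then*

$$\Gamma(K,N)=\exp\Big(-\big(\tfrac{\pi^2}6+o(1)\big)\tfrac KN\Big).$$

### 3.3. A Threshold at $\log_2K$ Demonstrations

Theorem 3 relies on positive correlations that appear when the sample size is Poisson. Once $K\gg N^2$, the error from returning to a fixed sample size exceeds the probability being estimated. An entropy argument shows that the exponent $K/N$ nevertheless persists.

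**Theorem 5.** *For all $K$ and all $N>\lceil\log_2K\rceil$,*

$$\Gamma(K,N)\ge\frac14\exp\Big(-\frac{48K}{N-\lceil\log_2K\rceil}\Big).$$

**Theorem 6.** *For all $K$ and all $N\ge2$,*

$$\Big\lfloor\tfrac12e^{K/(N2^N)}\Big\rfloor-\log_2N\ \le\ \log_2\frac1{\Gamma(K,N)}\ \le\ 3\cdot2^{4K/2^N}+(K+3)N+4.$$

Together with (2), these theorems give a sharp threshold. For fixed $\epsilon\in(0,1)$ and $K\to\infty$,

$$\log\frac1{\Gamma(K,N)}=\begin{cases}\Theta_\epsilon(K/N)&\text{if }N\ge(1+\epsilon)\log_2K,\\ \exp\big(K^{\epsilon+o(1)}\big)&\text{if }N=\lfloor(1-\epsilon)\log_2K\rfloor.\end{cases}\tag{5}$$

## 4. Limits for Imitation Learners

A learner might exceed $\Gamma$ by maximizing margins or by using its knowledge of the task. We bound what it can gain under favorable conditions.

**Definition 7.** *A demonstration distribution is **realizable** if some $\mathbf w\succ\mathbf 0$ has a unique optimal trajectory, and that trajectory is strictly better than every possible demonstration in every feature.*

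### 4.1. Subdominance Minimization

**Theorem 8.** *For all $K\ge2$, $N\ge1$ and $\epsilon>0$, there are a finite task with $K$ features and a realizable distribution with the following property. For all sufficiently small $\lambda>0$ and either aggregation, every minimizer of (1) has zero training subdominance, and the expected percentile of the learned behavior is at most $\Gamma(K-1,N)+\epsilon$.*

Zero training subdominance guarantees $\Gamma(K,N)$, so this is tight up to one feature.

On these tasks, the formula in the Chebyshev bound of Ziebart et al. (2022) evaluates to $1-1/N$. The true expected percentile is about 0.218 when $K=N$ is large. Their proof excludes all-zero samples, but slightly shrinking the slopes gives a nonzero sample with arbitrarily small mean and deviation, and leaves the behavior unchanged. The bound should therefore be evaluated on held-out demonstrations, which are independent of $\mathbf w$ and $\alpha$.

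### 4.2. Arbitrary Learners

A learner is any randomized map from a task and $N$ demonstrations to a trajectory. This includes rollouts of learned stochastic policies.

**Theorem 9.** *For all $K\ge2$, $N\ge1$ and $\epsilon>0$, there is a finite task with $K$ features on which every learner has expected percentile at most $\Gamma(\lfloor K/2\rfloor,N)+\epsilon$ for some realizable distribution.*

Let $V(K,N)$ be the best expected percentile that can be guaranteed over finite tasks and realizable distributions. Under realizability a learner can always dominate its sample, so

$$\Gamma(K,N)\le V(K,N)\le\Gamma(\lfloor K/2\rfloor,N).\tag{6}$$

In particular, (5) also holds for $V$. By (2), no learner guarantees $(N-1)/N$ when $K\ge4$ and $N\ge2$.

The proof of Theorem 9 uses very large feature values. If weak dominance of the population suffices, binary features already force an exponent of order $K/N$.

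**Example 10.** Take $d=\lfloor K/2\rfloor$ steps. Each has its own two features and three actions, with costs $(1,0)$, $(0,1)$ and $(1,1)$. At each step, one of the first two actions is secretly chosen uniformly at random. Demonstrators independently take it with probability $1/(N+1)$ and otherwise take the third. Each secret stays unseen with probability at least $1/e$. If it does, the learner loses at that step with probability at least $1/(2N+2)$. By independence across steps, its expected percentile is at most $\exp(-d/(2e(N+1)))$.

### 4.3. Dominating Most Demonstrations

**Example 11.** Let $K$ be even. A demonstration draws a uniform type $j\in\{1,\dots,K/2\}$ and a uniform $U\in[0,1]$. Its features $2j-1$ and $2j$ equal $U$ and $1-U$, and all others equal 2. Keep one training demonstration of each observed type. This discards at most one demonstration per pair of equal types, so fewer than $N^2/K$ on average. The retained set $S'$ has $\gamma(S')=0$.

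With $K=xN$ and $x>1$, dominating everything thus certifies $\psi(x)>0$, while dominating an average fraction $1-1/x$ can certify nothing. The example also has $\gamma(S)=0$ with high probability when $K\gg N^2$. In that range, Theorem 5 cannot be strengthened to a high-probability bound.

## 5. Discussion & Future Work

Our results support the goal of uniform dominance. On a fixed task it yields a positive guarantee with fewer demonstrations than features, and no learner improves its worst case by more than the effect of halving $K$. The guarantee nevertheless decays exponentially in $K/N$, so a constant percentile in the worst case requires a number of demonstrations proportional to the number of features.

We have not located $V$ within (6). We also do not know whether the constant $\pi^2/6$ persists for $K\gtrsim N^2$. Our positive results concern a single task and a fully dominated sample, and do not address transfer between tasks.

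## A. Proofs

### A.1. Reductions

Only the order of values within each coordinate matters for $\gamma$.

**Lemma 12.** *For every $P$ and $\eta>0$, some coordinatewise rounding to finitely many values changes $\gamma(S)$ by at most $\eta$ for all $S$. The infimum defining $\Gamma$ may be restricted to finitely supported distributions, or to distributions with uniform marginals.*

*Proof.* Round coordinate $k$ by the nondecreasing map $t\mapsto\lceil M\,P(Y_k<t)\rceil$. A value $t<m$ is merged with $m$ only if $P(t\le Y_k<m)<1/M$. For fixed $m$, such values have total probability at most $1/M$. So $\gamma(S)$ does not decrease, and it increases by at most $K/M$.

For uniform marginals, replace each value $y_k$ by an independent uniform point of $[P(Y_k<y_k),P(Y_k\le y_k)]$. Strict inequalities between draws are preserved almost surely, so $\mathbb E[\gamma(S)]$ does not increase. □

*Proof of Proposition 2.* Product distributions give the first claim. A fresh draw is strictly below $N$ others in a given coordinate with probability at most $1/(N+1)$, with equality for a uniform marginal. A union bound and independent uniform coordinates give the two sides of (2). □

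### A.2. The Exact Curve

Let $a$ solve (3), and put $b=z(a)$. Then

$$e^{-b}=1-e^{-a},\qquad xD(a)=b(1-xa).\tag{7}$$

In the next two lemmas $P$ has finite support, and $S$ is a *Poisson sample* of mean size $\nu$. It contains each atom $y$ independently with probability $1-e^{-\nu P(y)}$.

Let $v_k(y)=\nu P(Y_k\le y_k)$. For $y\sim P$ we have $\Pr(v_k(y)\le s)\le s/\nu$. Hence every nonincreasing $G\ge0$ satisfies

$$\mathbb E_{y\sim P}\sum_kG(v_k(y))\le\frac K\nu\int_0^\infty G(s)\,ds.\tag{8}$$

**Lemma 13.** *If $K\le x\nu$, then $\mathbb E[\gamma(S)]\ge\psi(x)$.*

*Proof.* Increasing events in independent bits are positively correlated (Harris, 1960). For each atom $y$, therefore,

$$\Pr(\min S\preceq y)\ge\prod_k(1-e^{-v_k(y)})=\exp\Big(-\sum_kz(v_k(y))\Big).$$

Define $\phi(t)=e^{-t}$ for $t\ge b$, and $\phi(t)=e^{-b}(1+b-t)$ for $0\le t\le b$. Then $\phi$ is convex and $\phi(t)\le e^{-t}$. The function $g=\phi(0)-\phi$ is increasing and concave with $g(0)=0$, so it is subadditive. Using (8),

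$$\mathbb E[\gamma(S)]\ge\phi(0)-\mathbb E\sum_kg(z(v_k(y)))\ge\phi(0)-x\int_0^\infty g(z(s))\,ds.$$

The integrand is $\phi(0)-(1-e^{-s})$ for $s<a$, and $e^{-b}z(s)$ for $s>a$. The right side thus equals

$$(1-xa)e^{-b}(1+b)+x\int_0^a(1-e^{-s})\,ds-e^{-b}xD(a),$$

which is $\psi(x)$ by (7). □

**Lemma 14.** *For all $x,\epsilon>0$ there is $c>0$ such that $\Pr(\gamma(S)\le\psi(x)-\epsilon)\le e^{-c\nu}$ whenever $K\le x\nu$.*

*Proof.* Call this event $B$. Suppose that $\Pr(B)>e^{-\tau^2\nu}$, where $\tau\in(0,\frac12]$ is chosen below. Choose a set $Z$ of atoms maximizing

$$\Pr(B\mid S\cap Z=\emptyset)\,e^{-\tau\nu P(Z)}.$$

Comparison with $Z=\emptyset$ gives $P(Z)\le\tau$.

Let $\Pr'$ be the law of $S$ given $S\cap Z=\emptyset$. This is a Poisson sample from $P'=P(\cdot\mid Z^c)$ of mean size $\nu'=\nu(1-P(Z))$, and $K/\nu'\le x/(1-\tau)\le2x$. Let $Q=\Pr'(\cdot\mid B)$.

For $A\subseteq Z^c$ and $v=\nu P(A)$, Bayes' rule gives

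$$Q(S\cap A=\emptyset)=e^{-v}\,\frac{\Pr(B\mid S\cap(Z\cup A)=\emptyset)}{\Pr(B\mid S\cap Z=\emptyset)}\in\big[e^{-v},e^{-(1-\tau)v}\big].\tag{9}$$

The lower bound holds because deleting atoms from $S$ preserves $B$. The upper bound follows from the maximality of $Z$. The interval in (9) has length at most $\tau ve^{-v/2}\le\tau$.

Fix $y\notin Z$ and $s>0$. Put $A_k=\{y'\notin Z:y'_k\le y_k\}$, $v_k=\nu P(A_k)$ and $T=\{k:v_k\le s\}$. The event $\min S\preceq y$ says that $S$ meets every $A_k$. Apply inclusion–exclusion to the indices in $T$ and a union bound to the others. By (9),

$$Q(\min S\preceq y)\ge{\Pr}'(\min S\preceq y)-\min\{1,2^{|T|}\tau\}-\sum_ke^{-\max(v_k,s)/2}.$$

Now average over $y\sim P'$. By (8) for $P'$, we have $\mathbb E|T|\le2xs$, so $|T|>s^2$ with probability at most $2x/s$. Also by (8), the last sum has mean at most $2x(s+2)e^{-s/2}$. Lemma 13 for $P'$ and the bound $P(Z)\le\tau$ give

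$$\mathbb E_Q[\gamma(S)]\ge\psi\Big(\frac x{1-\tau}\Big)-\tau-\frac{2x}s-2^{s^2}\tau-2x(s+2)e^{-s/2}.$$

Choose $s$ large and then $\tau$ small, depending only on $x$ and $\epsilon$, so that the right side exceeds $\psi(x)-\epsilon$. This contradicts $Q(B)=1$. So $c=\tau^2$ works. □

The convexity step in Lemma 13 is tight when only one term $z(v_k)$ is nonzero and it exceeds $b$, or when the terms sum to exactly $b$. This is the pattern of the optimal couplings of Wang & Wang (2011). We realize it by a folding argument familiar from bin packing with decreasing densities (Karmarkar, 1982). The *intensity* of a measure on multisets assigns to each set the integrated number of points that fall in it.

**Lemma 15.** *There is a random finite multiset $X\subset(0,\infty)$ with intensity $x\,ds$ such that $\mathbb E\prod_{s\in X}(1-e^{-s})=\psi(x)$.*

*Proof.* Let $b_i=b/2^i$, and let $\rho_0(t)=x|z'(t)|=x/(e^t-1)$ on $(0,b)$. Define

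$$\rho_{i+1}(t)=\rho_i(t)-\rho_i(b_i-t)\quad\text{for }0<t<b_{i+1},$$

and extend each $\rho_i$ by zero. By induction, $\rho_i$ is nonnegative and nonincreasing on $(0,b_i)$.

For $i\ge0$ and $t\in(b_{i+1},b_i)$, form the multiset with $2^i$ copies of $t$ and $2^i$ copies of $b_i-t$. Give it weight $2^{-i}\rho_i(t)\,dt$. Level $i$ contributes intensity $\rho_i-\rho_{i+1}$, so the total intensity is $\rho_0$. Every multiset has sum $b$, so the total weight is

$$\frac1b\int_0^bt\rho_0(t)\,dt=\frac{xD(a)}b=1-xa.$$

Apply $z$ to every point. The intensity becomes $x\,ds$ on $(a,\infty)$, and each multiset has $\prod(1-e^{-s})=e^{-b}$. Finally, add the singletons $\{s\}$ for $s\in(0,a)$, with weight $x\,ds$. The total weight is now 1, and the expected product is (4). □

*Proof of Theorem 3.* (a) By Lemma 12 with $\eta=\epsilon/2$, it suffices to treat finitely supported $P$. Draw an infinite IID sequence and an independent $n\sim\mathrm{Poisson}(N)$. Since $N$ is a median of $n$, we have $n\le N$ with probability at least $1/2$. On this event, the first $n$ terms have no larger $\gamma$ than the first $N$. Lemma 14 with $\nu=N$ gives the claim.

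(b) Draw $X$ from Lemma 15. If $|X|\le K$, place its points in distinct uniformly random coordinates. Give all unused coordinates a top value $\infty$. If $|X|>K$, all coordinates are unused. An increasing change of scale makes these values finite.

Condition on the test demonstration's multiset $\{s_1,\dots,s_m\}$, and let $K\to\infty$. Only the $m$ coordinates holding these values can prevent dominance. For one training demonstration, let $E_j$ be the event that its value is at most $s_j$ in the coordinate holding $s_j$. Let $n(s)$ count the points of its multiset $X'$ in $(0,s]$, so $\mathbb E[n(s)]=xs$. Then

$$\Pr(E_j)=\frac{\mathbb E[n(s_j);|X'|\le K]}K=\frac{xs_j+o(1)}K,$$

$$\Pr(E_i\cap E_j)\le\frac{\mathbb E[n(\max_ls_l)^2;|X'|\le K]}{K(K-1)}=o(1/K)\quad(i\ne j).$$

The last step uses dominated convergence, since $n(s)^2/K\le n(s)$ when $|X'|\le K$.

For $T\subseteq\{1,\dots,m\}$, the probability that no training demonstration satisfies any $E_j$ with $j\in T$ is therefore

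$$\Big(1-\frac{x\sum_{j\in T}s_j+o(1)}K\Big)^N\longrightarrow\prod_{j\in T}e^{-s_j}.$$

By inclusion–exclusion, the conditional probability of dominance tends to $\prod_j(1-e^{-s_j})$. Bounded convergence gives $\mathbb E[\gamma(S)]\to\psi(x)$. Part (a) and continuity of $\psi$ give the matching lower bound on $\Gamma$. They also turn this convergence of means into convergence in probability. □

*Proof of Corollary 4.* As $x\to\infty$, we have $a\le1/x\to0$ and $D(a)\to\pi^2/6$. By (7), $b\ge xD(a)$ and $a\sim e^{-b}$, so $xa\to0$. Hence $b\sim\pi^2x/6$, and $\psi(x)=(1-xa)e^{-b}+O(xa^2)\sim e^{-b}$.

The hypotheses on $K$ force $N\to\infty$. For fixed $\delta\in(0,1)$, a Poisson variable of mean $(1-\delta)N$ exceeds $N$ with probability at most $e^{-\delta^2N/2}$. Lemmas 12 and 13 give

$$\Gamma(K,N)\ge\psi\Big(\frac K{(1-\delta)N}\Big)-e^{-\delta^2N/2}.$$

The last term is negligible because $K/N=o(N)$. Letting $\delta\to0$ proves the lower bound.

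For fixed $x$, Proposition 2 and Theorem 3 give $\Gamma(K,N)\le(\psi(x)+o(1))^{\lfloor K/\lceil xN\rceil\rfloor}$. Letting $x\to\infty$ proves the upper bound. □

### A.3. The Threshold

We bias the training demonstrations until their minimum dominates the test demonstration, and we bound the relative entropy of this bias. Conditionally independent copies play a similar role in Szegedy (2014). Here we condition on a sparse random subset of the coordinates that remain to be dominated, which makes the cost of each step proportional to its progress.

**Lemma 16.** *Let $Y\sim P$ be jointly distributed with a set $J\subseteq\{1,\dots,K\}$. Let $j=\mathbb E|J|$ and $0<r\le j$. There is a kernel $\kappa(\cdot\mid J)$ such that a draw $Y'$ from it, independent of $Y$ given $J$, satisfies*

$$\Delta\triangleq\mathbb E\,|\{k\in J:Y'_k\le Y_k\}|\ge\frac r2,$$

$$\mathbb E\,\mathrm{KL}\big(\kappa(\cdot\mid J)\,\|\,P\big)\le2\Delta\Big(2+\Big[\log\frac{Kr}{j^2}\Big]_+\Big).$$

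*Proof.* Form $R$ by keeping each element of $J$ independently with probability $r/j$. Let $(Y',J')$ be a conditionally independent copy of $(Y,J)$ given $R$, and let $\kappa$ be the law of $Y'$ given $J$. Then $Y'\sim P$, and $Y\to J\to R\to J'\to Y'$ is a Markov chain.

Put $m=\mathbb E|J\cap J'|$. Since $R\subseteq J\cap J'$, we have $m\ge r$. The pairs $(Y,J)$ and $(Y',J')$ are exchangeable, so $\Delta\ge m/2$. This proves the first claim.

The expected divergence equals $I(J;Y')$, which is at most $I(J;J')$. By the Markov property,

$$I(J;J')=I(J;R)-I(J;R\mid J')=H(R)-H(R\mid J)-H(R\mid J')+H(R\mid J,J').$$

The binary entropy satisfies $p\log(1/p)\le h(p)\le p\log(e/p)$. The lower bound gives

$$H(R\mid J)=H(R\mid J')=j\,h(r/j)\ge r\log(j/r).$$

Subadditivity over coordinates and concavity of $p\log(e/p)$ give

$$H(R)\le r\log(eK/r),\qquad H(R\mid J,J')\le r\log(em/r).$$

In the second bound only coordinates in $J\cap J'$ contribute, and there are $m$ of them on average. Combining these bounds,

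$$I(J;J')\le r\Big(1+\log\frac mr\Big)+r\Big(1+\log\frac{Kr}{j^2}\Big)\le m\Big(2+\Big[\log\frac{Kr}{j^2}\Big]_+\Big).$$

The second claim follows from $m\le2\Delta$. □

*Proof of Theorem 5.* Assume that $P$ has uniform marginals. Let $\ell=\lceil\log_2K\rceil+1$ and $n=\lfloor(N-\ell)/3\rfloor$. We construct a law $Q$ for $(Y_0,\dots,Y_N)$, where $Y_0$ is the test demonstration. Write

$$J_t=\{k:Y_{0k}<Y_{ik}\text{ for all }1\le i\le t\},\qquad j_t=\mathbb E_Q|J_t|.$$

Draw $Y_0,\dots,Y_n$ independently from $P$, so that $j_n=K/(n+1)$. Put $r_*=j_n^2/K=j_n/(n+1)$. For $t\ge n$, draw $Y_{t+1}$ from the kernel of Lemma 16 for the pair $(Y_0,J_t)$, with $r=\min(r_*,j_t)$. If $j_t=0$, draw it from $P$ instead.

While $j_t>r_*$, each step lowers $j_t$ by at least $r_*/2$. Hence $j_{3n}\le r_*\le K$. Each later step at least halves $j_t$, so $j_N\le K2^{-\ell}\le1/2$. Thus $Q(J_N=\emptyset)\ge1/2$.

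Since $Kr\le j_n^2$, step $t$ has expected divergence at most

$$4(j_t-j_{t+1})\Big(1+\log\frac{j_n}{j_t}\Big)\le4\int_{j_{t+1}}^{j_t}\Big(1+\log\frac{j_n}u\Big)du.$$

The chain rule gives $\mathrm{KL}(Q\|P^{N+1})\le8j_n$.

Let $p=P^{N+1}(J_N=\emptyset)=\mathbb E[\gamma(S)]$. Data processing gives $\mathrm{KL}(Q\|P^{N+1})\ge\frac12\log(1/p)-\log2$. Therefore $p\ge\frac14e^{-16K/(n+1)}$. Finally, $n+1\ge(N-\lceil\log_2K\rceil)/3$. □

*Proof of Theorem 6.* **Left inequality.** We use the lexicographic construction of Spencer (1971). Let $L=\lfloor\frac12e^{K/(N2^N)}\rfloor$, and assume $L\ge1$, since otherwise the claim is trivial. Choose $\sigma_1,\dots,\sigma_K\in\{0,1\}^L$ uniformly at random. There are at most $(2L)^N$ consistent lists of $N$ position–bit pairs. The probability that some list agrees with no $\sigma_k$ is at most $(2L)^N(1-2^{-N})^K<1$. Fix strings for which this does not happen.

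A demonstration draws $v$ uniformly from $\{0,1\}^L$. Its $k$th feature is the integer with binary expansion $v\oplus\sigma_k$. Suppose the test string $v_0$ differs from every training string $v_i$, and let $p_i$ be the first position of difference. Some $\sigma_k$ agrees with $v_0$ at $p_1,\dots,p_N$. In feature $k$, the test demonstration is then strictly below all the others. So $\Gamma(K,N)\le N2^{-L}$.

**Right inequality.** Fix $P$, and put $t=2^{-K-3}$, $d=\lfloor K/2^{N-2}\rfloor$ and $n=2^{2^d}+1$.

For each coordinate set $J$, let $B_J$ consist of those $y$ for which a fresh draw is at most $y$ on at least half of $J$ with probability less than $t$. Of any two points, one is at most the other on at least half of $J$. Hence $P(B_J)^2/2\le tP(B_J)$, and so $P(B_J)\le2t$.

For $|J|\le d$, let $C_J$ consist of those $y$ for which the minimum of two fresh draws is at most $y$ on all of $J$ with probability less than $t^2n^{-3}$. Every sequence of $q^2+1$ reals has a monotone subsequence of length $q+1$ (Erdős & Szekeres, 1935). Applying this $d$ times, any $n$ points contain a triple that is monotone in every coordinate of $J$. On $J$, its middle point is at least the minimum of the other two. A union bound over triples among $n$ draws from $P(\cdot\mid C_J)$ gives $P(C_J)^3n^{-3}\le P(C_J)t^2n^{-3}$. So $P(C_J)\le t$.

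With probability at least $1-3t2^K>1/2$, the test demonstration lies in no $B_J$ or $C_J$. Given such a demonstration, each of the first $N-2$ training draws at least halves the set of undominated coordinates with conditional probability at least $t$. If all do, the last two draws dominate the remaining coordinates with probability at least $t^2n^{-3}$. Thus $\Gamma(K,N)\ge\frac12t^Nn^{-3}$, and $\log_2n\le2^d+1$ gives the claim. □

### A.4. Limits for Learners

*Proof of Theorem 8.* Let $d=K-1$. By Lemma 12, choose a distribution on $\{1,\dots,M\}^d$ with $\mathbb E[\gamma(S)]\le\Gamma(d,N)+\epsilon$. Put $q(v)=\sum_k(M+1-v_k)^2$, and let $\delta>0$ be small. The task has one step, with two actions for each $v\in\{1,\dots,M\}^d$:

$$\mathbf f(\tilde\xi_v)=\big(v,\ \delta(dM^2+1)\big),\qquad\mathbf f(\xi_v)=\big(v-\tfrac12\mathbf 1,\ \delta q(v)\big).$$

Demonstrators play $\tilde\xi_v$, with $v$ drawn from the chosen distribution. The action $\xi_{\mathbf 1}$ strictly dominates every $\tilde\xi_v$. By strict convexity of $q$, each $\xi_v$ is uniquely optimal for the weights $w_k=2\delta(M+1-v_k)$, $k\le d$, and $w_K=1$. So the distribution is realizable.

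Let $m$ be the coordinatewise minimum of the training indices. An action that fails to strictly dominate some training demonstration has objective at least $1/N$. The remaining actions are the $\xi_v$ with $v\preceq m$. Their smallest margins are

$$\mu_k=m_k-v_k+\tfrac12\quad(k\le d),\qquad\mu_K=\delta\big(dM^2+1-q(v)\big).$$

Let $G(v)=\sum_{k\le K}\mu_k^{-2}$. The first $d$ terms sum to at most $4d$. The last scales as $\delta^{-2}$ and is uniquely minimized at $v=m$. Fix $\delta$ small enough that $v=m$ uniquely minimizes $G$, for each of the finitely many $m$.

Take $\lambda<1/(NG(m))$ for every $m$. The choice $v=m$, $\alpha_k=1/\mu_k$ has objective $\lambda G(m)/2<1/N$. For any $v\preceq m$ and any $\alpha$, put $t=\max_k[1-\alpha_k\mu_k]_+$. The objective is at least

$$\frac tN+\frac\lambda2(1-t)^2G(v)\ge\frac\lambda2G(m)+t\Big(\frac1N-\lambda G(m)\Big).$$

Every minimizer therefore has $t=0$, and hence $v=m$. It has zero training subdominance. Finally, $\xi_m$ dominates $\tilde\xi_y$ exactly when $m\preceq y$, so its percentile is $\gamma(S)$ for the chosen distribution. □

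*Proof of Theorem 9.* We use Ramsey's theorem to make the learner depend only on order information, as Alon et al. (2019) and Livni & Moran (2020) do for thresholds. Let $d=\lfloor K/2\rfloor$ and $\eta=\epsilon/2$. Choose a distribution on $\{1,\dots,M\}^d$ with $\mathbb E[\gamma(S)]\le\Gamma(d,N)+\eta$.

**The task.** At step $k\le d$, the agent chooses integers $1\le l_k\le u_k<W$ and incurs

$$f_{2k-1}=u_k^2,\qquad f_{2k}=(W-l_k)^2.$$

If $K$ is odd, we duplicate one feature and split its weight between the copies. One trajectory dominates another exactly when each of its intervals $[l_k,u_k]$ lies inside the other's. For an integer $1\le h<W$, the weights $(W-h,h)$ make $l_k=u_k=h$ uniquely optimal.

**The coloring.** Fix a learner, and let $\theta_k$ be the left endpoint of its $k$th interval. We color every set $X\subseteq\{1,\dots,W-1\}$ of size at most $2dN+1$. A *template* specifies a step $k$ and, by their ranks in $X$, the endpoints of $N$ training trajectories and a probe $h$. The color of $X$ lists the value $\lfloor\Pr(\theta_k\le h)/\eta\rfloor$ for every template, where the probability is over the learner's randomness on that training set.

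The number of colors is bounded in terms of $d$, $N$ and $\eta$. Apply the finite Ramsey theorem once for each set size. If $W$ is large enough, independently of the learner, we obtain a set $H$ of size $d(4M+1)$ whose colored subsets have the same color whenever they have the same size.

**The distribution.** Split $H$ into $d$ consecutive blocks $h^k_{-2M}<\dots<h^k_{2M}$. A demonstrator draws $y$ from the chosen distribution and plays the intervals $[h^k_{-2y_k},h^k_{2y_k}]$. The trajectory with $l_k=u_k=h^k_0$ strictly dominates all of these, so the distribution is realizable.

**The bound.** Fix training indices with coordinatewise minimum $m$. Fix a test index $y$ with $y_k<m_k$ for some $k$. Let $E$ be the set of training endpoints, and put

$$h=h^k_{-(2m_k-1)},\qquad h'=h^k_{2m_k-1}.$$

No point of $E$ lies in $[h,h']$. So the same template describes this training set with probe $h$ in $E\cup\{h\}$, and with probe $h'$ in $E\cup\{h'\}$. These two sets have the same color, which gives $\Pr(h<\theta_k\le h')<\eta$.

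The test demonstration's $k$th interval lies in $(h,h']$, so the learner dominates it with probability less than $\eta$. The expected percentile is therefore at most $\Pr(m\preceq y)+\eta\le\Gamma(d,N)+\epsilon$. □
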